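\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=orange]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LI}{\mathcal{L}_{\mathrm{IterVAML}}}
\newcommand{\LM}{\mathcal{L}_{\mathrm{MuZero}}}

\title{Selection by Digits: Short Proofs for\\ Decision-Aware Latent Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that only has to predict expected values can be deterministic even when its environment is random.
\citet{voelcker2023} proved this for compact, connected state spaces by appealing to a measurable selection theorem.
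We give a direct proof that uses no selection theorem and no recursive construction.
Each state receives an explicit decimal code, and among the states with the correct value, the model predicts the one with the smallest code.
Measurability is read off from the digits.
The argument proves the full statement and does not need a continuous transition kernel.
We also reduce their second result, the bias of the MuZero value loss, to a single identity.
That result fails under its printed hypothesis, and we prove it under a condition that is necessary and sufficient.
\end{abstract}

\section{Introduction}

A model-based agent uses a learned model of its environment to estimate values.
Decision-aware methods such as IterVAML \citep{farahmand2018} and MuZero \citep{schrittwieser2020} judge the model by these estimates alone.
Their models are often deterministic, following \citet{oh2017}, so it matters whether they remain sound under random transitions.

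\citet{voelcker2023} address this with two results.
Their Proposition~1, which we regard as the main theorem, says that some measurable deterministic latent model reproduces the expected next value exactly and minimizes the IterVAML loss.
Their Proposition~2 says that the MuZero loss prefers a wrong value function even when the model is perfect.

For a single state, the first result is just the intermediate value theorem.
The difficulty is to make the prediction depend measurably on the state.
The original proof leaves this step to a selection theorem for semicontinuous minimization problems \citep[Proposition~7.33]{bertsekas1978}.

\paragraph{Research question:}
We consider two questions.
(a) Can the deterministic model be written down and checked directly?
(b) What is the shortest route to the MuZero bias, and exactly when does the bias occur?

\paragraph{Contributions:}
For (a), we invert the value function once, by a rule that does not involve the dynamics.
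The proof that this inverse is measurable takes one paragraph and uses only a countable base and basic properties of compact sets.
The model is then a composition of four maps.

For (b), we compute the change in loss when the Bellman target is scaled towards zero.
This shows that the loss is biased exactly when the Bellman target has positive variance over successor states.
The printed assumption, a non-constant target network, is insufficient, as a two-state example shows.

\section{Background}

\paragraph{Reinforcement learning:}
We fix a policy in a Markov decision process with state space $\X$ and discount $\gamma\in[0,1)$, and write $p(\cdot|x)$ for the resulting transition kernel.
A trajectory $x_0,x_1,x_2,\dots$ starts from a distribution $\mu$ and collects the reward $r_j$ at $x_j$.
The Bellman operator is $(\T V)(x)=\E[r_0+\gamma V(x_1)\mid x_0=x]$.
On metrizable spaces, measurable means Borel.
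In particular, $x\mapsto\int h(x')\,p(\mathrm{d}x'|x)$ is Borel for every bounded continuous $h$.
The kernel is called continuous if all these functions are continuous.

\paragraph{Latent models:}
A deterministic latent model consists of an encoder $\phi:\X\to\Z$ and a measurable map $f:\Z\to\Z$.
A latent value function $V:\Z\to\R$ induces the function $V_\X=V\circ\phi$ on states.

\subsection{Decision-aware losses}

Both propositions concern expected one-step losses.
Averaging over a dataset does not change these expectations, so we write them for one sample.

\paragraph{IterVAML:}
The predicted value is compared with the value of the observed successor:
\[
\LI(f)=\E\Bigl[\bigl(V(f(\phi(x_0)))-V_\X(x_1)\bigr)^2\Bigr].
\]

\paragraph{MuZero:}
Here the model is taken to be the true kernel.
Given $x_0$, it draws $\hat x_1\sim p(\cdot|x_0)$ independently of the real trajectory.
For a target network $V':\X\to\R$, a candidate $\hat V:\X\to\R$ has loss
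\[
\LM(\hat V)=\E\Bigl[\bigl(\hat V(\hat x_1)-y\bigr)^2\Bigr],
\qquad y=r_1+\gamma V'(x_2).
\]
As usual for a squared loss, we assume $\E[y^2]<\infty$.

\section{Analysis of the two losses under random transitions}

We state the results and explain the construction here.
Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{An explicit deterministic model for IterVAML}

\begin{proposition}\label{prop:model}
Let $\X$ be a nonempty compact, connected, metrizable space with a transition kernel $p$, and let $\Z$ be metrizable.
Suppose that $\phi:\X\to\Z$ is continuous and injective and that $V:\Z\to\R$ is continuous.
Then some Borel map $f^*:\Z\to\Z$ satisfies
\begin{equation}\label{eq:match}
V(f^*(\phi(x)))=m(x):=\int V_\X(x')\,p(\mathrm{d}x'|x)
\qquad\text{for every }x\in\X .
\end{equation}
For every $\mu$, this map minimizes $\LI$ among all Borel maps $\Z\to\Z$.
\end{proposition}

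\citet{voelcker2023} also require $p$ to be continuous.
In their main text $\phi$ is a bijection from $\X$ to $\Z$, and in their appendix it is a bijection from a larger space containing $\X$.
In both cases it is injective on $\X$, so Proposition~\ref{prop:model} contains both versions.

To describe the model, list a countable base $U_1,U_2,\dots$ of open subsets of $\X$ and give each state the code
\begin{equation}\label{eq:code}
c(x)=\sum_{n\ge1}10^{-n}\,\mathbf{1}_{U_n}(x).
\end{equation}
From $\phi(x)$, the model predicts the encoding of the state with the smallest code among those with value $m(x)$.
The code has two useful properties.
Since the $U_n$ are open, it is lower semicontinuous, so the smallest code exists and is a measurable function of the required value.
Since the $U_n$ form a base, the digits of this one number tell us which open sets contain the chosen state.

\subsection{An exact condition for the MuZero bias}

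\begin{proposition}\label{prop:bias}
Let $\mathcal V$ be an open subset of a topological vector space of measurable functions on $\X$, with $\T\mathcal V\subseteq\mathcal V$.
For $V'\in\mathcal V$, put
\[
g=\T V',\qquad \sigma^2=\E\bigl[\Var(g(x_1)\mid x_0)\bigr].
\]
Then $g$ fails to minimize $\LM$ over $\mathcal V$ if and only if $\sigma^2>0$.
\end{proposition}

\citet{voelcker2023} assert this failure whenever the environment is non-deterministic and $V'$ is not constant.
Appendix~\ref{app:limits} gives a counterexample to that wording.
What their argument uses is that $\T V'$ is non-constant under the next-state distribution, which is the condition $\sigma^2>0$.
Being an equivalence, Proposition~\ref{prop:bias} covers every case in which their conclusion holds.

\section{Related work}

\textbf{Decision-aware models:}~
Both questions come from \citet{voelcker2023}, who attribute the conjecture about deterministic models to \citet{oh2017}.
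We keep three ingredients of their proofs: the intermediate value theorem, the least-squares property of the mean, and the perturbation $(1-\epsilon)g$ for MuZero.
We dispense with their auxiliary minimization over pairs of latent states, the two results they quote from \citet{bertsekas1978}, and their lemma on losses with a covariance term.
\citet{voelcker2025} restate the existence theorem under the original hypotheses and develop the bias result into a study of calibration.

\textbf{Measurable selection:}~
The statement of our Lemma~\ref{lem:inverse} is classical and goes back to \citet{federer1943}.
Citing it would only move the difficulty elsewhere, so the relevant comparison is with its proofs.
One route is the theorem of \citet{kuratowski1965}, which builds a convergent sequence of approximate selectors.
Another minimizes one coordinate after another and checks measurability by induction; see \citet[Claim~A.2]{slutsky2026} for a recent finite-dimensional instance.

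The shortest earlier proof we know, and the closest to ours, maps the Cantor set continuously onto $\X$ and takes least preimages there \citep[Chapter~I]{parthasarathy1967}.
\citet[Theorem~14.6]{melleray2026} uses a similar transfer from Baire space.
The Cantor set proof consists of a sublevel-set argument, which we borrow, and the Alexandroff--Hausdorff theorem, which supplies the surjection.
Our simplification removes that theorem.
We map in the opposite direction, from $\X$ into a Cantor set, and ask only for semicontinuity, for which formula~\eqref{eq:code} suffices.
Up to the choice of digits, this formula is the characteristic function of a sequence of sets of \citet{szpilrajn1938}.
We have not seen the lemma proved in this form, but the proof is a variant of lexicographic selection and may be known to specialists.

\section{Conclusions}

A deterministic value-equivalent model can be obtained from one explicit tie-breaking rule, and the MuZero bias from one expansion of a square.
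The short proofs also clarify the hypotheses.
Continuity of the dynamics plays no role in the first result, and the second depends only on the conditional variance of the Bellman target.
As in the original theorem, the model is tied to one value function and may be discontinuous.
Whether it can be learned efficiently is a separate question.

\appendix

\section{Proofs and remarks on the hypotheses}\label{app:proofs}

We first invert the value function and then prove the two propositions.

\begin{lemma}[Measurable inverse]\label{lem:inverse}
Let $\X$ be compact and metrizable, and let $W:\X\to\R$ be continuous.
There is a Borel map $s:W(\X)\to\X$ with $W(s(t))=t$ for all $t\in W(\X)$.
\end{lemma}

\paragraph{Proof:}
Take a countable open base $U_1,U_2,\dots$ of $\X$ and let $c=\sum_{n\ge1}10^{-n}\mathbf{1}_{U_n}$.
The partial sums are lower semicontinuous, hence so is their supremum $c$.
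For $t\in W(\X)$, we may therefore let $s(t)$ minimize $c$ on the nonempty compact set $W^{-1}(t)$.
For every real $\alpha$,
\[
\{t: c(s(t))\le\alpha\}=W\bigl(\{x: c(x)\le\alpha\}\bigr),
\]
since both sides consist of the values taken at some state of code at most $\alpha$.
The right side is a continuous image of a compact set, so it is closed.
Thus $c\circ s$ is Borel, and so is its $n$-th decimal digit
\[
\bigl\lfloor 10^n c(s(t))\bigr\rfloor \bmod 10=\mathbf{1}_{U_n}(s(t)).
\]
Hence each $s^{-1}(U_n)$ is Borel.
The $U_n$ generate the Borel sets of $\X$, so $s$ is Borel.
\hfill$\Box$

\subsection{Proofs of the propositions}

\paragraph{Proof of Proposition~\ref{prop:model}:}
Take $s$ from Lemma~\ref{lem:inverse} with $W=V_\X$.
Since $\X$ is compact and connected, $V_\X(\X)$ is a compact interval, so it contains every average $m(x)$.
The continuous injection $\phi$ is a homeomorphism onto the compact set $\phi(\X)$.
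Define
\[
f^*=\phi\circ s\circ m\circ\phi^{-1}\quad\text{on }\phi(\X),
\]
and $f^*(z)=z$ elsewhere.
All four factors are Borel, so $f^*$ is Borel.
Moreover $V(f^*(\phi(x)))=V_\X(s(m(x)))=m(x)$, which is \eqref{eq:match}.

For each state $x$ and each predicted value $u\in\R$,
\[
\int\bigl(u-V_\X(x')\bigr)^2p(\mathrm{d}x'|x)
=\bigl(u-m(x)\bigr)^2+\Var_{p(\cdot|x)}(V_\X).
\]
This is smallest at $u=m(x)$, the value that $f^*$ predicts.
Integrating over $x\sim\mu$ gives $\LI(f^*)\le\LI(f)$ for every Borel $f$.
\hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:bias}:}
Write $A=g(\hat x_1)$ and $B=g(x_1)$.
By the definition of $\T$, we have $B=\E[y\mid x_0,x_1,\hat x_1]$.
Given $x_0$, the variables $A$ and $B$ are independent and have the same law.
Both are therefore square integrable, and
\[
\E[A(A-y)]=\E[A^2]-\E[AB]
=\E\bigl[\E[B^2\mid x_0]-\E[B\mid x_0]^2\bigr]=\sigma^2 .
\]
Expanding $(A-y-\epsilon A)^2$ now gives
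\[
\LM\bigl((1-\epsilon)g\bigr)-\LM(g)=\epsilon^2\,\E[A^2]-2\epsilon\sigma^2 .
\]
If $\sigma^2>0$, this is negative for all small $\epsilon>0$.
Since $g\in\mathcal V$ and $\mathcal V$ is open, $(1-\epsilon)g\in\mathcal V$ for small $\epsilon$, so $g$ is not a minimizer.

If $\sigma^2=0$, then $A$ and $B$ both equal $\E[B\mid x_0]$ almost surely, so $A=\E[y\mid x_0,x_1,\hat x_1]$.
No function of $(x_0,x_1,\hat x_1)$ is closer to $y$ in mean square.
In particular no $\hat V(\hat x_1)$ is, so $g$ is a minimizer.
\hfill$\Box$

\paragraph{Discussion:}
The map $s$ does not depend on the kernel.
For a kernel $p(\cdot|x,a)$ with actions, put $m(x,a)=\int V_\X(x')\,p(\mathrm{d}x'|x,a)$.
The same proof then gives the jointly measurable model $f^*(\phi(x),a)=\phi(s(m(x,a)))$.
In Proposition~\ref{prop:bias}, an initial action shared by the model and the environment is handled by conditioning on $(x_0,a_0)$ in place of $x_0$.

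\subsection{Limits of the statements}\label{app:limits}

\paragraph{A non-constant target network does not force a bias:}
Let $\X=\{0,1\}$, with a uniformly random next state from either state, zero rewards, and $\gamma>0$.
The class $\mathcal V=\R^2$ is open and closed under $\T$.
The function $V'(x)=x$ is not constant, but $\T V'\equiv\gamma/2$ and
\[
\LM(\hat V)=\E\bigl[(\hat V(\hat x_1)-\gamma/2)^2\bigr]+\gamma^2/4 .
\]
So $\T V'$ is a minimizer, contrary to the printed Proposition~2 of \citet{voelcker2023}.
Assuming that $\T V'$ is non-constant would not suffice either.
Take two disjoint copies of this chain and let $V'$ be the indicator of one copy.
Then $\T V'=\gamma V'$ is non-constant and has loss zero.

\paragraph{Optimality of $f^*$ is a one-step property:}
The original proof, like ours, treats the one-step IterVAML loss.
The statement does not extend to the loss averaged over several rollout steps.
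Let $\X=\Z=[0,1]$, let $\phi$ and $V$ be the identity, and take $p(\cdot|x)=x^2\delta_1+(1-x^2)\delta_0$ and $\mu=\delta_{1/2}$.
Equation~\eqref{eq:match} forces $f^*(x)=x^2$, whose first two predictions are $1/4$ and $1/16$.
The states $0$ and $1$ are absorbing, so the true expected value is $1/4$ at both steps.
The constant model $f\equiv1/4$ therefore has a strictly smaller two-step loss.

\end{document}
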